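# Lower Bounds for Layers-Graph Reductions in Multi-Source QoS Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orda and Sprintson reduce delay-constrained multicast to the unconstrained directed Steiner problem by means of a Layers Graph. With one source, this can be done with no loss in cost. We determine how far the method extends to several sources that share links. We consider all reductions that *unfold* the network into a graph whose links stand for walks of the network. The unfolded graph may be of any size and may depend on the whole instance.

With $q$ sources, the best worst-case loss of such a reduction is a factor of exactly $q$. With integer delays and delay bound $D$, it is exactly $D+1$, even if the bound may be violated by any fixed factor. The plain Layers Graph attains both values. With $p$ source–terminal pairs, the loss is $\sqrt p$, up to a factor of $O(\sqrt{\log p})$, for reductions that keep a single copy of each source. Without that restriction it lies between $\Omega((p/\log p)^{1/3})$ and $O(\sqrt p)$. No complexity assumption is needed.

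**Keywords–** Multicast, Quality of Service, Layers Graph, Directed Steiner Network, Lower Bounds.

A delay constraint can often be removed by recording time in the topology. Each node is replaced by copies that stand for arrival times, and every path of the resulting graph is then fast enough. Orda and Sprintson [11] developed this idea into their *Layers Graphs* and *T-reductions*, which turn algorithms for the Directed Steiner Tree problem into algorithms for delay-constrained multicast. They also apply it to the exact algorithm of Feldman and Ruhl [9] for a small number of terminals. For one source, the ratios obtained in this way are limited by the hardness of Directed Steiner Tree itself (see [12] for recent bounds).

This study concerns the limits of the reduction. Video conferencing, one of the motivating applications in [11], has several sources, which may share a reserved link. The algorithm of [9] also handles several sources. It is therefore natural to seek a Layers Graph for this case. The obvious candidate pays for a link once for every time at which some source reaches it. We ask whether a better construction can avoid this.

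Babay, Dinitz and Zhang [2] remarked that no layered reduction of this kind was known for general demands. Their parameterized hardness results, including a threshold of $5/4$ under Gap-ETH, are conditional evidence against efficient reductions that keep the pattern of demands. Algorithms for many delay-constrained pairs [5, 10] instead adapt the junction trees of [4], whose analysis loses a factor of order $\sqrt p$. The closest unconditional results compare the extremal sizes of distance preservers [7] and reachability preservers [1, 3]. The gap between these sizes points to a loss of some small power of $p$, but it does not determine the loss for a given number of sources or a given delay bound. To our knowledge, no tight bound was known, even for two sources.

We show that the obvious candidate is optimal, both in the number of sources and in the delay bound. In particular, already for two sources, no unfolding guarantees a better factor than serving each source separately.

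Section 1 defines the model and states the results. Section 2 gives the upper bounds and a counting lemma. Sections 3, 4 and 5 present three constructions, and Section 6 discusses what remains open.

## 1 Model and Problem Formulation

### 1.1 Basic definitions

A *network* is a directed graph $G(V,E)$ in which each link $l$ has a cost $c_l$ and a delay $d_l$, both non-negative integers. A *walk* may repeat nodes, whereas a *path* may not. The cost and the delay of a walk are the sums over its links. The cost $C(H)$ of a subgraph $H$ is the sum of the costs of its links.

### 1.2 Problem formulation

**Problem RSN (Restricted Steiner Network)** *Given a network $G$, pairs $(s_1,t_1),\dots,(s_p,t_p)$ and a bound $D$, find a minimum cost subgraph that contains, for each $j$, a path from $s_j$ to $t_j$ of delay at most $D$.*

We denote by $q$ the number of distinct sources. The case $q=1$ is Problem RST of [11]. The optimum of an instance $I$ is denoted by $OPT(I)$ and is assumed to be positive. In the variant with *individual bounds*, pair $j$ has its own bound $D_j$, which replaces $D$ in all definitions. The bound is common unless stated otherwise.

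### 1.3 Related problems and reductions

**Problem DSN (Directed Steiner Network)** *Given a directed graph with link costs and $p$ pairs of nodes, find a minimum cost subgraph that contains a path for each pair.*

**Definition 1 (Unfolding)** *An* unfolding *of an instance of Problem RSN is an instance of Problem DSN, on a finite directed multigraph $\hat L$ with pairs $(\hat s_j,\hat t_j)$, $1\le j\le p$, together with a map $\pi$ such that:*

- *$\pi$ maps nodes of $\hat L$ to nodes of $G$, with $\pi(\hat s_j)=s_j$ and $\pi(\hat t_j)=t_j$;*
- *$\pi$ maps each link $(x,y)$ to a possibly empty walk from $\pi(x)$ to $\pi(y)$. The link inherits the cost and the delay of this walk.*

*The unfolding is* source-preserving *if $s_i=s_j$ implies $\hat s_i=\hat s_j$.*

A link that is mapped to an empty walk is called *idle*. All three Layers Graphs of [11] are source-preserving unfoldings.

A solution $\hat H\subseteq\hat L$ of Problem DSN is *minimal* if no link can be removed from it. For $\beta\ge1$, it is *$\beta$-feasible* if it contains, for each $j$, a path from $\hat s_j$ to $\hat t_j$ of delay at most $\beta D$.

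**Definition 2 (Loss)** *The* loss *$\alpha_\beta(I)$ is the infimum of $C(\hat H)/OPT(I)$ over all unfoldings of $I$ and all their minimal $\beta$-feasible solutions $\hat H$. The same infimum over source-preserving unfoldings is denoted by $\alpha^s_\beta(I)$.*

Clearly, $\alpha_\beta(I)\le\alpha^s_\beta(I)\le\alpha^s_1(I)$.

An algorithm for Problem DSN does not see delays, and it may return a minimal optimal solution. If that solution is to be $\beta$-feasible, the optimum of the unfolded instance must be at least $\alpha_\beta(I)\,OPT(I)$. Definition 2 asks much less than the Layers Graphs provide. In those graphs *every* path of a pair meets the bound (or the relaxed bound), whereas we require only *one* feasible minimal solution. This makes the lower bounds stronger.

### 1.4 Our results

The following table gives the worst-case loss in terms of each parameter. Here $\varepsilon>0$ is arbitrary, and the upper bounds involve no violation.

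| Parameter | Unfoldings | Upper bound | Lower bound | Violation allowed in the lower bound | Theorem |
|---|---|---|---|---|---|
| $q$ and $D$ | source-preserving | $\min\{q,D+1\}$ | $\frac12\min\{q,D+1\}$ | none | 2 |
| $p$ | source-preserving | $3\sqrt p$ | $\Omega(\sqrt{p/\log p})$ | (∗) | 3 |
| $q$ | all | $q$ | $(1-\varepsilon)q$ | (∗) | 4 |
| $p$ | all | $3\sqrt p$ | $\Omega((p/\log p)^{1/3})$ | (∗) | 4 |
| $D$ | all | $D+1$ | $(1-\varepsilon)(D+1)$ | any fixed $\beta$ | 5 |

(∗) None with a common bound; any fixed $\beta$ with individual bounds.

These are bounds on a class of reductions. They do not assert that Problem RSN is hard to approximate by other means.

## 2 Preliminaries: Upper Bounds and a Counting Lemma

### 2.1 Upper bounds

The following theorem is included for comparison. Its first bound uses the first Layers Graph of [11], and its second uses the junction argument of [4].

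**Theorem 1** *Every instance $I$ satisfies $\alpha^s_1(I)\le\min\{q,D+1\}$ and $\alpha^s_1(I)\le3\sqrt p$. With individual bounds, the same holds for $D=\max_jD_j$.*

*Proof:* In both unfoldings below, every path from $\hat s_j$ to $\hat t_j$ meets the delay bound. Hence it suffices to exhibit a solution of the stated cost, since any minimal solution inside it is 1-feasible. Let $H$ be an optimal solution of $I$, and write $D_j=D$ if the bound is common.

For the first bound, take nodes $v^0,\dots,v^D$ for each $v\in V$, idle links $(v^d,v^{d+1})$, and links $(u^d,v^{d+d_l})$ for each $l=(u,v)\in E$. Set $\hat s_j=s_j^0$ and $\hat t_j=t_j^{D_j}$. For each source, take a minimum delay tree in $H$ to its terminals, and place each node of the tree in the layer of its arrival time. Together with the idle links, these trees form a solution. Each link of $H$ appears in it at most $q$ times and at most $D+1$ times.

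For the second bound, fix a feasible path $\mathcal P_j\subseteq H$ for each pair, and create one node $\hat s$ for each source $s$. As long as some node $v$ lies on at least $\sqrt p$ of the remaining paths, serve those pairs together and discard their paths. To serve them, take fresh copies of two minimum delay trees in $H$, one from their sources into $v$ and one from $v$ to their terminals, and identify the two roots. There are at most $\sqrt p$ such rounds, each of cost at most $2C(H)$.

Give each remaining pair a fresh copy of $\mathcal P_j$, at a total cost of at most $\sqrt p\,C(H)$. Finally, join each $\hat s$ by idle links to the starting points of its pairs, and let $\hat t_j$ be the endpoint of pair $j$ in its piece. Each pair now has exactly one path, whose delay is at most that of $\mathcal P_j$. ■

### 2.2 Rigid instances

**Definition 3 (Rigid instance)** *An instance is* $\beta$-rigid *if each pair $j$ has exactly one walk $\mathcal P_j$ of delay at most $\beta D$, and this walk is a path of delay at most $D$. We call $\mathcal P_j$ the* strand *of pair $j$.*

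Let $\hat H$ be a minimal $\beta$-feasible solution in an unfolding of a $\beta$-rigid instance. Subdivide its links so that each is either idle or is mapped to a single link of $G$, of which it is then a *copy*. This preserves cost, minimality and feasibility.

For each pair, fix a path $\hat{\mathcal P}_j\subseteq\hat H$ from $\hat s_j$ to $\hat t_j$ of delay at most $\beta D$, called its *lift*. By rigidity, its image is $\mathcal P_j$. Thus the lift consists of one copy of each link of $\mathcal P_j$, in order, and of idle links. We keep these conventions throughout.

Each of our networks has distinguished links of cost 1, called *hubs*.

**Definition 4 (Regular instance)** *A $\beta$-rigid instance with $q$ sources is* $(K,\ell,W)$-regular *if the following hold.*

1. *Each source belongs to $K$ pairs and has a link of its own, called its* trunk.
2. *Each strand contains, in this order, the trunk of its source, an* entry link *that lies on no other strand, and exactly $\ell$ hubs.*
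3. *Distinct strands of the same source have no common hub.*
4. *Two strands of sources $a\ne a'$ have at most $w(a,a')$ common hubs, where $w$ is symmetric and $\sum_{a'\ne a}w(a,a')\le W$ for each $a$.*

A *group* is a set of pairs of the same source whose lifts all pass through a common node before their entry links. The next lemma shows that lifts share little when there are few groups. Its exchange step is akin to the argument used by Abboud and Bodwin [1] for reachability preservers with few sources.

**Lemma 1** *Let $\hat H$ be a minimal $\beta$-feasible solution in an unfolding of a $\beta$-rigid, $(K,\ell,W)$-regular instance. If the pairs can be partitioned into $m$ groups, then the number of copies of hubs in $\hat H$ is at least*
$$\frac{qK\ell}{1+\frac{mW}{q\ell}}.$$

*Proof:* We first claim that a lift $\hat{\mathcal P}_i$ shares copies of hubs with at most one member of any group of another source.

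Suppose that it shares $e$ with $\hat{\mathcal P}_j$ and $e'$ with $\hat{\mathcal P}_{j'}$, where $j\ne j'$ belong to such a group, with common node $z$. By Condition 3, $e\ne e'$, and we may assume that $e$ precedes $e'$ on $\hat{\mathcal P}_i$. Consider the walk that follows

- $\hat{\mathcal P}_{j'}$ from $\hat s_{j'}$ to $z$,
- $\hat{\mathcal P}_j$ from $z$ to $e$,
- $\hat{\mathcal P}_i$ from $e$ to $e'$, and
- $\hat{\mathcal P}_{j'}$ from $e'$ to $\hat t_{j'}$.

This walk connects pair $j'$ and avoids the copy of its entry link. No other lift contains that copy. Hence the copy can be removed from $\hat H$, which contradicts minimality and proves the claim.

For each copy $e$ of a hub, let $\mu_e$ be the number of lifts that contain it, so that $\sum_e\mu_e=qK\ell$. Let $m_a$ be the number of groups of source $a$. The sum $\sum_e\mu_e(\mu_e-1)$ counts triples that consist of a lift, a second lift and a copy of a hub on both. By the claim and Conditions 3 and 4,
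$$\sum_e\mu_e(\mu_e-1)\le\sum_{a'}K\sum_{a\ne a'}m_a\,w(a,a')\le KmW.\tag{1}$$
By the Cauchy–Schwarz inequality, the number of copies is at least
$$\frac{(\sum_e\mu_e)^2}{\sum_e\mu_e^2}\ge\frac{(qK\ell)^2}{qK\ell+KmW},$$
and the lemma foll. ■

In a source-preserving unfolding, all pairs of a source form one group, so Lemma 1 applies with $m=q$.

Below, hubs are node-disjoint, and a link "from one hub to another" leads from the head of the first to the tail of the second. Costs and delays that are not specified are zero.

## 3 First Construction: simple but large

Let $q\ge2$ and $D\ge1$. Take a hub for each point of $\{0,\dots,D\}^q$. Add a link of delay 1 from each point to each point obtained by increasing one coordinate by 1.

Source $a\in\{1,\dots,q\}$ has a trunk that leads to a new node. It also has one pair for each line of the grid in direction $a$. For this pair, add an entry link from the head of the trunk to the first hub of the line, and a link from the last hub of the line to a new terminal.

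**Theorem 2** *This instance $I$ has $q$ sources and delay bound $D$, and satisfies*
$$\alpha^s_1(I)\ge\frac{q(D+1)}{q+D}\ge\frac12\min\{q,D+1\}.$$

*Proof:* A walk from source $a$ to one of its terminals must increase coordinate $a$ exactly $D$ times. If its delay is at most $D$, it changes no other coordinate, so it follows the line of that terminal. Hence the instance is 1-rigid.

Parallel lines are disjoint, and other lines meet at most once. So the instance is regular with $\ell=D+1$, $K=\ell^{q-1}$ and $W=q-1$. Also, $OPT(I)=K\ell$. Lemma 1 with $m=q$ gives a ratio of at least $q/(1+(q-1)/\ell)$, as required. ■

This construction has exponentially many pairs, and its analysis relies on each source having a single copy. The next one removes both drawbacks.

## 4 Second Construction: small, and valid for all unfoldings

We use two ideas. First, we replace the $q$ coordinate directions by $q$ slopes in one planar grid. Strands may then run together for a while, and we must keep these overlaps short. Second, we put a price on the trunks. The price is low enough to have little effect on the optimum, but high enough to limit the number of groups in any cheap solution.

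### 4.1 The network

Let $q\ge2$, and let $Q$ be the power of 2 with $q\le Q<2q$. For an integer $x$, let $\tau_x\in\{0,\dots,Q-1\}$ be obtained by reversing the $\log_2Q$ bits of $x\bmod Q$. Given integers $K$ and $\ell$, the network consists of the following.

- A hub $(x,y)$ for each column $1\le x\le\ell$ and each height $1\le y\le K+\ell$.
- A *flat link* from $(x,y)$ to $(x+1,y)$ and a *rising link* from $(x,y)$ to $(x+1,y+1)$, whenever these hubs exist. We say that these links belong to *step* $x$.
- For each $a\in\{0,\dots,q-1\}$, a source $s_a$ and a trunk $(s_a,s'_a)$.
- For each such $a$ and each $b\in\{1,\dots,K\}$, an entry link from $s'_a$ to hub $(1,b)$, and an *exit link* from hub $(\ell,b+|U_a|)$ to a new terminal $t_{a,b}$, where
$$U_a=\{x:\ 1\le x<\ell,\ \tau_x<a\}.$$

The pairs are $(s_a,t_{a,b})$. Let $\mathcal P_{a,b}$ be the path from $s_a$ to $t_{a,b}$ that enters at height $b$ and rises exactly at the steps in $U_a$. Inside the grid, these paths are consistent digital line segments of the kind constructed by Christ, Pálvölgyi and Stojaković [6].

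**Lemma 2** *Distinct paths $\mathcal P_{a,b}$ and $\mathcal P_{a,b'}$ have no common hub. For $a<a'$, the paths $\mathcal P_{a,b}$ and $\mathcal P_{a',b'}$ have at most $8q/(a'-a)$ common hubs.*

*Proof:* Paths of the same source differ by a vertical shift, which gives the first statement.

For the second, let $\delta=a'-a$. Since $U_a\subseteq U_{a'}$, the height of $\mathcal P_{a',b'}$ minus that of $\mathcal P_{a,b}$ never decreases. It increases at each step $x$ with $a\le\tau_x<a'$. Hence the common hubs occupy consecutive columns with no such step between them.

Let $i\ge0$ be the largest integer with $2^{i+1}-1\le\delta$, so that $2^i>\delta/4$. The set $\{a,\dots,a'-1\}$ contains a block of $2^i$ consecutive integers that starts at a multiple of $2^i$. Whether $\tau_x$ lies in this block is decided by its leading bits, which are the trailing bits of $x$. Thus $\tau_x$ lies in the block for all $x$ in one residue class modulo $Q/2^i$. The number of common hubs is therefore at most $Q/2^i<8q/\delta$. ■

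Summing over the other sources, we see that Condition 4 of Definition 4 holds with
$$W=\lceil16q(1+\ln q)\rceil.$$

### 4.2 Delays

We give two assignments of delays. The second uses rapidly growing weights to enforce an order on the paths, as in [3].

**Lemma 3** *The delays can be chosen so that the instance is $(K,\ell,W)$-regular, with strands $\mathcal P_{a,b}$, in each of the following two settings:*

1. *it is 1-rigid, with the common bound $D=2q(K+\ell)$;*
2. *it is $\beta$-rigid, with individual bounds, for any prescribed $\beta\ge1$.*

*Proof:* By Lemma 2, only rigidity needs proof. The network is acyclic. A path from $s_a$ to $t_{a,b}$ is determined by its entry height $b'$ and the set $U$ of steps at which it rises, and these satisfy
$$b'+|U|=b+|U_a|.\tag{2}$$

*Setting 1.* Give the entry link of $(a,b)$ the delay $2ab$, and give each rising link of step $x$ the delay $2\tau_x+1$. By (2), the delay of the path $(b',U)$ before its exit link is
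$$2ab'+\sum_{x\in U}(2\tau_x+1)=2a(b+|U_a|)+\sum_{x\in U}(2\tau_x+1-2a).$$
The terms of the last sum are negative for $x\in U_a$ and positive otherwise. Hence $\mathcal P_{a,b}$ is the unique path of minimum delay. Its delay before the exit link is at most $2qK+2q\ell=D$. Choose the delay of the exit link so that the total is exactly $D$. Every other path then has delay greater than $D$.

*Setting 2.* Give the entry link of $(a,b)$ the rank $\rho(a,b)=a(K+1)+b$, and give each rising link of step $x$ the rank $(\tau_x+1)(K+1)$. Fix an integer $M>\beta\ell$. A link of rank $\rho$ receives the delay $M^\rho$, and the pair $(a,b)$ receives the bound $D_{a,b}=\ell M^{\rho(a,b)}$.

The path $\mathcal P_{a,b}$ has at most $\ell$ ranked links, all of rank at most $\rho(a,b)$, so it meets its bound. Conversely, a path of delay at most $\beta D_{a,b}<M^{\rho(a,b)+1}$ uses no higher rank. It therefore has $b'\le b$ and $U\subseteq U_a$. By (2), it is $\mathcal P_{a,b}$. ■

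### 4.3 Lower bounds

**Theorem 3** *For every sufficiently large $p$ there is an instance $I$ with at most $p$ pairs such that $\alpha^s_1(I)=\Omega(\sqrt{p/\log p})$. With individual bounds, the same holds for $\alpha^s_\beta$, for any prescribed $\beta\ge1$.*

*Proof:* Take $K=\ell=W$ and trunks of cost 0. The whole network costs $2\ell^2$. By Lemmas 1 and 3, with $m=q$, every minimal $\beta$-feasible solution of a source-preserving unfolding costs at least $q\ell^2/2$. The loss is thus at least $q/4$. There are $qW=O(q^2\log q)$ pairs, and we choose the largest $q$ for which this number is at most $p$. ■

We now allow arbitrary unfoldings, in which every pair may have its own copy of its source.

**Theorem 4** *For all integers $q\ge2$ and $k\ge1$ there is an instance $I$ with $q$ sources and $O(k^3q^2\log q)$ terminals per source such that*
$$\alpha_1(I)\ge\frac{k^2}{(k+1)(k+2)}\,q\ \ge\ \Big(1-\frac3k\Big)q.$$
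*The network is acyclic, and its size, costs and delays are polynomial in $q$ and $k$. In particular, there are instances with at most $p$ pairs and loss $\Omega((p/\log p)^{1/3})$.*

*With individual bounds and exponentially large delays, the same lower bounds hold for $\alpha_\beta$, for any prescribed $\beta\ge1$.*

*Proof:* Take $\ell=k^2qW$ and $K=k\ell$, and give each trunk the cost $\ell^2/q$. The hubs cost $\ell(K+\ell)=(k+1)\ell^2$ in total, and the trunks cost $\ell^2$. Hence
$$OPT(I)\le(k+2)\ell^2.\tag{3}$$

Let $\hat H$ be a minimal $\beta$-feasible solution of any unfolding, and let $m$ be the number of copies of trunks used by its lifts. The pairs whose lifts use the same copy of a trunk form a group, so Lemma 1 applies with this $m$.

If $m\ge kq^2$, then the copies of trunks alone cost at least $kq\ell^2$. Otherwise $mW/(q\ell)<1/k$, and by Lemma 1 the copies of hubs cost at least $qK\ell/(1+1/k)$. In both cases,
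$$C(\hat H)\ge\frac{k^2}{k+1}\,q\ell^2.$$
Dividing by (3) gives the stated ratio. For $k=1$ the loss is at least $q/6$ and there are $O(q^3\log q)$ pairs, which gives the bound in terms of $p$. ■

**Note 1** For a common bound and $\beta=1$, the lower bounds of Theorems 3 and 4 also hold for undirected networks with unit delays, which is the setting of [2]. Each link of our network leads from one level to the next, with the sources at level 0 and the terminals at some level $h$. Add $D+1$ to every delay, add $h(D+1)$ to the bound, and drop the directions. A walk from a source to a terminal that takes a backward step has at least $h+2$ links, so it exceeds the bound. Now subdivide each link into links of delay 1, one of which carries its cost. Each strand is still the unique walk of minimum delay for its pair, and its delay equals the bound. The proofs therefore apply unchanged. ■

**Note 2** Definition 2 measures the cost before copies of a link are identified. The loss survives this identification if the unfolding keeps direct source–terminal links, as the first Layers Graph does.

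In Theorem 4, let $k\ge4$ be a square and let $\eta=1/\sqrt k$. Add a direct link $(s_j,t_j)$ of cost $(1-\eta)\ell$ for each pair. Suppose that the unfolding has a copy $(\hat s_j,\hat t_j)$ of each direct link, and let $\hat H$ be an optimal solution that is minimal and $\beta$-feasible. Each pair uses either its direct link or its strand. Let $p'$ pairs use their strands.

Since $C(\hat H)\le p\ell$, we have $m\le kq^2$. The proof of (1) applies to the $p'$ lifts and gives $\sum_e\mu_e(\mu_e-1)\le p\ell/k$. Hence these lifts contain at least $p'\ell-p\ell/k$ distinct copies of hubs. By optimality, this number is at most $p'(1-\eta)\ell$, so $p'\le\eta p$. The image of $\hat H$ in $G$ thus contains direct links of total cost at least $(1-\eta)^2kq\ell^2$. By (3), its ratio to the optimum is at least $(1-\eta)^2\frac{k}{k+2}\,q$, which tends to $q$. ■

## 5 Third Construction: a common bound and arbitrary violation

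With a common bound, the first two constructions punish a wrong path by only a small extra delay. They therefore say nothing about reductions that may violate the bound by a fixed factor, such as the $T_2$-reductions of [11]. We now make all wrong paths long. The proof shows that a minimal solution is almost acyclic, and that an acyclic graph needs about $D+1$ copies of each hub in order to contain all strands.

### 5.1 A family of tuples

Let $h=D+1$. Each tuple $(v_0,\dots,v_D)$ over $[n]=\{1,\dots,n\}$ defines $D$ edges $\{v_{i-1},v_i\}$. The *graph* of a family of tuples is the undirected multigraph of all these edges. Loops and parallel edges count as cycles. The following lemma uses the deletion method of Erdős [8].

**Lemma 4** *For all positive integers $D$, $k$ and $g$, and all sufficiently large $n$, there is a family $\mathcal F$ of tuples in $[n]^h$ such that:*

1. *the graph of $\mathcal F$ has no cycle of length at most $g$;*
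2. *for all sets $S_0,\dots,S_D\subseteq[n]$ of size at least $n/k$, at least $3hn$ tuples of $\mathcal F$ lie in $S_0\times\dots\times S_D$.*

*Proof:* Let $r=8hk^h$, and draw $rn$ tuples independently and uniformly. The expected number of tuples in a fixed product $S_0\times\dots\times S_D$ is at least $8hn$. By the Chernoff bound, this number is below $4hn$ with probability at most $e^{-hn}$. There are at most $2^{hn}$ products. Hence, with probability tending to 1, each of them contains at least $4hn$ tuples.

Next, split the edges of a cycle into maximal *runs*, each consisting of consecutive edges of one tuple. A run is specified by a tuple and two distinct positions in it, so there are at most $rnh^2$ choices. Different runs of a cycle share no position. A given sequence of $i$ such runs closes up only if $i$ disjoint pairs of positions hold equal values, which has probability $n^{-i}$. The expected number of cycles of length at most $g$ is therefore at most $\sum_{i=1}^g(rh^2)^i$, which does not depend on $n$.

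By Markov's inequality, with probability tending to 1 there are at most $n$ such cycles. Delete one tuple from each. Every product still contains at least $4hn-n\ge3hn$ tuples. ■

### 5.2 The network

Fix $\beta\ge1$. Apply Lemma 4 with $g=\lceil(\beta+1)D\rceil$ and with $n$ divisible by $k$. Take a hub for each element of $[n]$. For each tuple $(v_0,\dots,v_D)\in\mathcal F$ and each $1\le i\le D$, add a link of delay 1, called a *connector*, from hub $v_{i-1}$ to hub $v_i$. The pair of this tuple consists of the tail of hub $v_0$ and the head of hub $v_D$. The common bound is $D$.

**Lemma 5** *This instance is $\beta$-rigid. The strand of a tuple visits its hubs in order, and each connector lies on exactly one strand.*

*Proof:* The graph of $\mathcal F$ has no loops or parallel edges, and no tuple repeats an entry. Hence each tuple defines a path of delay $D$, and each connector belongs to exactly one tuple.

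Each edge of the graph of $\mathcal F$ can be traversed in only one direction in the network. So a walk of the network corresponds to a non-backtracking walk of that graph, whose length is its delay. Suppose that a pair has a second walk of delay at most $\beta D$. Together, its two walks use at most $g$ edges, which therefore form a forest. This is impossible, since a forest has at most one non-backtracking walk between two given nodes. ■

### 5.3 Lower bound

Let $\hat H$ be a minimal $\beta$-feasible solution of any unfolding, and let $X$ be the set of copies of hubs on its lifts. Define a directed graph $\Gamma$ on $X$, with an arc $(e,e')$ whenever $e$ and $e'$ are consecutive copies of hubs on a lift. The part of the lift between them consists of one copy of a connector and of idle links. By Lemma 5, the arcs of $\Gamma$ correspond one-to-one to the connectors.

**Lemma 6** *Fewer than $2|X|$ arcs of $\Gamma$ have both ends in the same strongly connected component.*

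*Proof:* Suppose that $\Gamma$ has an arc $(e,e')$ and also a path from $e$ to $e'$ that avoids this arc. Then $\hat H$ has a walk from $e$ to $e'$ that avoids the copy of the corresponding connector. Only one lift uses that copy, and it can be rerouted along this walk. This contradicts minimality.

A strongly connected component with $c$ nodes is kept strongly connected by an in-tree and an out-tree with a common root. These have at most $2(c-1)$ arcs together. By the previous paragraph, the component has no other arc. ■

**Theorem 5** *For every integer $D\ge1$, every $\beta\ge1$ and every $\varepsilon>0$, there is an instance $I$ with common bound $D$, and with costs and delays in $\{0,1\}$, such that $\alpha_\beta(I)\ge(1-\varepsilon)(D+1)$.*

*Proof:* Use the network above with an integer $k\ge\max\{2,1/\varepsilon\}$. Since $OPT(I)\le n$ and $C(\hat H)\ge|X|$, it suffices to prove that $|X|>h(1-1/k)n$. Suppose otherwise.

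List $X$ so that every arc between different strongly connected components of $\Gamma$ points forward. Cut the list into $h$ consecutive, possibly empty, segments $X_0,\dots,X_D$, each of length at most $(1-1/k)n$. Let $S_i$ be the set of hubs that have no copy in $X_i$. Then $|S_i|\ge n/k$.

Consider a tuple of $\mathcal F$ in $S_0\times\dots\times S_D$, and let $e_0,\dots,e_D$ be the copies of hubs on its lift. Thus $e_i\notin X_i$ for each $i$. Suppose that all the arcs $(e_{i-1},e_i)$ point forward. The copy $e_0$ lies after $X_0$. If $e_{i-1}$ lies after $X_{i-1}$, then so does $e_i$, and since $e_i\notin X_i$, it lies after $X_i$. By induction, $e_D$ lies after the last segment, which is impossible.

Hence each such tuple has an arc inside a strongly connected component. Different tuples have different arcs, so by Lemma 4 there are at least $3hn$ such arcs. By Lemma 6 there are fewer than $2|X|<2hn$, a contradiction. ■

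## 6 Discussion

The lossless reduction of [11] depends on there being a single source. With $q$ sources, the worst-case loss of the best unfolding is exactly $q$ (Theorems 1 and 4). With delay bound $D$, it is exactly the number of layers, $D+1$, whatever fixed violation is allowed (Theorems 1 and 5). Neither a larger graph nor knowledge of the optimal solution improves these factors. For source-preserving unfoldings, the factor $\sqrt p$ of the junction argument is also necessary, up to $O(\sqrt{\log p})$ (Theorem 3).

Two questions are not settled here. The first is the exponent of $p$ when sources may be replicated, which we have placed between $1/3$ and $1/2$. The second concerns a common bound together with a fixed violation $\beta>1$. Theorem 5 shows that the loss is then unbounded, but its instances have very many sources and pairs, and we do not know whether the loss is polynomial in $q$ or $p$.
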